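# ON THE NUMBER OF MONOMIALS IN DIFFERENCE-OF-CONVEX DECOMPOSITIONS OF POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few monomials can appear in a decomposition $p=g-h$ into convex polynomials written in expanded form. If $p$ has a term involving $n\ge2$ variables, at least $n^{3/2}$ monomials are needed, whatever the degrees of $g$ and $h$. Conversely, every monomial in $n$ variables has an explicit difference-of-convex-sums-of-squares (DCSOS) decomposition, in general not of minimal degree, with $O(n^{\log_23})$ monomials. The gap between the exponents $1.5$ and $1.585$ remains open. For the total number of occurrences of variables we obtain a sharp bound: $x_1\cdots x_n$ requires at least $n^2$, equality is possible exactly when $n$ is a power of two, and the monomials of an extremal decomposition correspond to the faces of a cube. Finally, every polynomial of degree at least three has a minimal-degree DCSOS decomposition with at most $(n+1)^2$ new monomials, and this order is optimal in the worst case.

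**Key words.** DC decomposition, DCSOS, convex polynomials, sparse polynomials, lower bounds

**AMS subject classifications.** 90C26, 26B25, 05D05

## 1. Introduction

Write $\mathbb R[x]$ for the real polynomials in $x=(x_1,\dots,x_n)$. For $\alpha\in\mathbb N^n$, put $x^\alpha=\prod_i x_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$, and let $\sigma(\alpha)=\{i:\alpha_i>0\}$ be the set of variables of this monomial. Throughout, $\kappa=\log_23=1.5849\ldots$.

To minimize $p\in\mathbb R[x]$ by difference-of-convex (DC) programming [9], one first needs an identity

$$p=g-h,\qquad g,h\in\mathbb R[x]\ \text{convex}.$$

It is called a DCSOS decomposition when $g$ and $h$ are also sums of squares (SOS). The polynomial $p$ often has few terms. If $g$ and $h$ are passed to a solver as lists of monomials, one wants these lists to be short too. We ask how short they can be.

Ahmadi and Hall [1] showed that DC decompositions of the minimal degree $2\lceil\deg(p)/2\rceil$ can be found by linear programming over the full monomial basis. Niu [10] introduced DCSOS decompositions, gave constructions that treat one monomial at a time, and compared them by degree and by number of squares. These constructions can become dense on expansion. For $x_1\cdots x_n$ with $n$ even, the minimal-degree formula [10, (4.8)] produces all $\binom{2n-1}{n}$ monomials of degree $n$.

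Two kinds of obstruction are known. Fatemi, Maskan, Yurtsever and Sra [3, Theorem 3.2] used Waring rank to show that the same monomial needs $2^{n-1}$ summands if each summand is an $n$th power of a linear form. Their bound does not apply to general convex components. Closest to our question, Iliman and de Wolff [7, Theorem 1.5] proved that for $n\ge2$ a polynomial supported on the vertices of an even $n$-simplex and one interior point is never convex. They read this as a sign that sparsity can prevent convexity. Such a polynomial has $n+2$ terms, one of which involves every variable. We know of no earlier superlinear lower bound on the number of terms of a convex polynomial containing such a monomial.

Our contributions are as follows.

(i) *A lower bound in every degree.* A convex polynomial with a term involving $n\ge2$ variables has at least $n^{3/2}$ terms. The same bound holds for every polynomial DC decomposition of a polynomial with such a term (Theorem 3.1). Convexity on the positive orthant is enough.

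(ii) *A construction within a factor $O(n^{0.085})$ of this bound.* Every monomial in $n$ variables has a DCSOS decomposition with fewer than $9n^\kappa$ monomials (Theorem 4.3). For $x_1\cdots x_n$ with $n=2^m$, it has minimal degree and exactly $3^m$ monomials, one for each face of the $m$-cube.

(iii) *Optimality of the cube.* Counted by occurrences of variables, every polynomial DC decomposition of $x_1\cdots x_n$ has length at least $n^2$. Equality is attainable if and only if $n$ is a power of two, and it forces the pattern of the cube (Theorems 3.5 and 4.3).

(iv) *The worst-case order for general polynomials.* For degree at least three, $(n+1)^2$ new monomials suffice for a minimal-degree DCSOS decomposition (Theorem 4.4). For $n=2^m\ge4$, an explicit polynomial with $2n-2$ terms requires $n^2/2$ monomials in every degree (Proposition 3.4).

We do not determine the exact exponent in (i) and (ii). We prove the lower bound $n^\kappa$ only under an additional splitting hypothesis (Proposition 3.6).

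Section 2 derives a combinatorial consequence of convexity. Section 3 proves the lower bounds, and Section 4 gives the constructions and compares them. Section 5 lists the remaining questions.

## 2. Monomials of convex polynomials

### 2.1. Size and length of a decomposition

In Sections 2 and 3, a *DC decomposition* of $p$ is a pair of polynomials $(g,h)$, both convex on $(0,\infty)^n$, with $p=g-h$. Lower bounds for these apply in particular to globally convex components and to DCSOS decompositions.

**Definition 2.1** (Size and length). Let $A$ be the set of $\alpha$ with $|\alpha|\ge2$ such that $x^\alpha$ appears in $g$ or in $h$. The *size* and the *length* of $(g,h)$ are

$$N(g,h)=|A|,\qquad L(g,h)=\sum_{\alpha\in A}|\sigma(\alpha)|.$$

Its *pattern* is the family of sets $\mathcal F=\{\sigma(\alpha):\alpha\in A\}$.

Thus $L$ is the number of nonzero exponents to be stored. Every nonlinear monomial of $p$ has its exponent in $A$. Taking $h=0$ covers the case of a single convex polynomial.

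The next lemma uses the classical method of passing to a vertex of a Newton polytope, as in [11].

**Lemma 2.2.** *Let $\alpha\in A$ and let $i,j\in\sigma(\alpha)$ be distinct. Then*

$$\alpha=\sum_\beta\lambda_\beta\beta,\qquad \lambda_\beta>0,\qquad\sum_\beta\lambda_\beta=1,\tag{2.1}$$

*where each $\beta$ belongs to $A$, and $\sigma(\beta)$ is a subset of $\sigma(\alpha)$ containing exactly one of $i,j$.*

*Proof.* Choose $s>0$ so that no monomial cancels in $f=g+sh=\sum_\beta c_\beta x^\beta$. Then $f$ is convex on the positive orthant. Put $B=\{\beta\in A:\beta_i+\beta_j>0\}$.

Let $\gamma$ be a vertex of $\operatorname{conv}B$, and choose $w$ such that $\gamma$ is the unique maximizer of $\langle w,\cdot\rangle$ on $B$. At $x=(t^{w_1},\dots,t^{w_n})$ with $t>0$, the matrix

$$\big(x_kx_l\,\partial_k\partial_lf\big)_{k,l\in\{i,j\}}
=\sum_{\beta\in B}c_\beta t^{\langle w,\beta\rangle}
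\begin{pmatrix}\beta_i(\beta_i-1)&\beta_i\beta_j\\ \beta_i\beta_j&\beta_j(\beta_j-1)\end{pmatrix}$$

is positive semidefinite. Divide by $t^{\langle w,\gamma\rangle}$, let $t\to\infty$, and take determinants. This gives

$$c_\gamma^2\,\gamma_i\gamma_j(1-\gamma_i-\gamma_j)\ge0,$$

so $\gamma_i\gamma_j=0$. Hence each vertex of $\operatorname{conv}B$ involves exactly one of $i,j$.

Now write $\alpha\in B$ as a convex combination of vertices with positive weights. All coordinates are nonnegative, so these vertices vanish outside $\sigma(\alpha)$. $\square$

### 2.2. Antipodal pairs

**Definition 2.3** (Antipodes). Let $S\in\mathcal F$. Two elements $i,j\in S$, possibly equal, are *antipodal in $S$* if no member of $\mathcal F$ properly contained in $S$ contains both.

**Lemma 2.4.** *Each $i\in S\in\mathcal F$ has at most one antipode in $S$.*

*Proof.* Suppose that $j\ne k$ are both antipodal to $i$ in $S=\sigma(\alpha)$. Apply Lemma 2.2 to $j,k$. Since $\alpha_i>0$, some $\beta$ in (2.1) has $\beta_i>0$. Then $\sigma(\beta)$ is a proper subset of $S$ containing $i$ and one of $j,k$, a contradiction. $\square$

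Fix a total order on $\mathcal F$ in which smaller sets come first. If some member contains both $i$ and $j$, let $I(i,j)$ be the first such member. Then $i,j$ are antipodal in $I(i,j)$. By Lemma 2.4,

$$j\longmapsto I(i,j)\quad\text{is injective for each fixed } i.\tag{2.2}$$

**Lemma 2.5.** *If $i\in T\in\mathcal F$, then at least $|T|$ members $S\in\mathcal F$ satisfy $i\in S\subseteq T$.*

*Proof.* For each $j\in T$, choose an inclusion-minimal member $S_j\subseteq T$ containing $i$ and $j$. These two elements are antipodal in $S_j$, so the sets $S_j$ are distinct by Lemma 2.4. $\square$

## 3. Lower bounds

### 3.1. The number of monomials

Let $d_i(p)$ be the number of indices $j$, with $j=i$ allowed, such that some nonlinear monomial of $p$ involves both $x_i$ and $x_j$.

**Theorem 3.1.** *Every DC decomposition of $p$ satisfies*

$$N(g,h)\ \ge\ |\mathcal F|\ \ge\ \Big(\sum_i d_i(p)^2\Big)^{1/2}.$$

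*In particular, $N(g,h)\ge n^{3/2}$ if some monomial of $p$ involves $n\ge2$ variables.*

*Proof.* All sums below run over the indices for which $I(i,j)$ is defined. For fixed $i$, there are at least $d_i(p)$ such $j$.

By (2.2), a member $S$ equals $I(i,j)$ for at most $|S|$ ordered pairs. Therefore

$$\sum_{i,j}\frac1{|I(i,j)|}\le|\mathcal F|.\tag{3.1}$$

This makes $\mathcal F$ large when the sets $I(i,j)$ are small. A second count covers the case where they are large. Fix $i$ and put

$$\mathcal G_j=\{S\in\mathcal F:\ j\in S\subseteq I(i,j)\}.$$

These families are pairwise disjoint. Indeed, let $S\in\mathcal G_j\cap\mathcal G_k$. Then $I(i,j)$ contains $i$ and $k$, so $I(i,k)$ comes no later than $I(i,j)$. By symmetry the two sets coincide, and (2.2) gives $j=k$. Since $|\mathcal G_j|\ge|I(i,j)|$ by Lemma 2.5, we obtain

$$\sum_j|I(i,j)|\le|\mathcal F|\qquad\text{for every }i.\tag{3.2}$$

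By the Cauchy–Schwarz inequality and (3.2),

$$d_i(p)^2\le\Big(\sum_j|I(i,j)|\Big)\Big(\sum_j\frac1{|I(i,j)|}\Big)\le|\mathcal F|\sum_j\frac1{|I(i,j)|}.$$

Sum over $i$ and apply (3.1). $\square$

The count (3.2) resembles the device of sorting the faces of a simple polytope by their top vertex [8]. Since $n^{3/2}>n+2$ for $n\ge3$, the theorem contains the result of [7] in these dimensions. It also shows that changing coordinates gains little.

**Corollary 3.2.** *After any invertible affine change of variables, every DC decomposition of $x_1\cdots x_n$ has size at least $(n-1)\sqrt n$.*

*Proof.* The derivative $\partial_u\partial_v(x_1\cdots x_n)$ vanishes identically only if $u_iv_j+u_jv_i=0$ for all $i\ne j$. If $u_i\neq0$, these equations determine $v$ from $v_i$. Thus, in any basis, each row of the Hessian has at most one identically zero entry. Hence every $d_i$ is at least $n-1$. $\square$

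**Remark 3.3.** Suppose that a monomial of $p$ involves all $n\ge2$ variables. By Lemma 2.5, at least $n$ members contain $i$, and the $l$th of them has at most $l$ elements. Therefore

$$|\mathcal F|=\sum_i\sum_{S\ni i}\frac1{|S|}\ge n\Big(1+\frac12+\dots+\frac1n\Big).$$

For $n=4$, this improves the bound from $8$ to $9$.

A sum of linearly many monomials can force quadratic size.

**Proposition 3.4.** *Let $n=2^m\ge4$ and index the variables by $\mathbb F_2^m$. Put $p=\sum_H\prod_{i\in H}x_i$, where $H$ runs over the $2n-2$ affine hyperplanes. Every DC decomposition of $p$ has size at least $n^2/2$.*

*Proof.* Each $H$ belongs to $\mathcal F$, so Lemma 2.5 gives $\sum_{S\in\mathcal F,\,S\subseteq H}|S|\ge n^2/4$. A nonempty set $S$ whose affine hull has dimension $r$ lies in $2^{m-r}-1\le n/|S|-1$ hyperplanes. Summing over $H$ yields

$$(2n-2)\frac{n^2}4\le\sum_{S\in\mathcal F}(n-|S|)\le(n-1)|\mathcal F|.\qquad\square$$

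### 3.2. The shortest decompositions

A *face* of $\{0,1\}^m$ is a subset obtained by fixing some of the coordinates. There are $3^m$ faces, including the whole cube, and each vertex lies in $2^m$ of them.

**Theorem 3.5.** *Suppose that a monomial of $p$ involves all $n\ge2$ variables, and let $(g,h)$ be a DC decomposition of $p$.*

1. *Each variable occurs in at least $n$ of the monomials $x^\alpha$, $\alpha\in A$. Hence $L(g,h)\ge n^2$.*
2. *If $L(g,h)=n^2$, then $n=2^m$, and the variables can be labelled by $\{0,1\}^m$ so that $\sigma$ maps $A$ bijectively onto the set of faces. In particular, $N(g,h)=n^\kappa$.*
3. *If, in addition, $p=x_1\cdots x_n$ and $g,h$ have degree at most $n$, then the monomial belonging to the face $C$ is $\prod_{i\in C}x_i^{n/|C|}$.*

*Proof.* Part 1 follows from Lemma 2.5. Assume from now on that $L(g,h)=n^2$.

*Step 1: consequences of equality.* Each $i$ lies in exactly $n$ members of $\mathcal F$, and $\sigma$ is injective on $A$. Write $\alpha^S$ for the exponent with $\sigma(\alpha^S)=S$.

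By (2.2), every member containing $i$ has the form $I(i,j)$. So each $i\in S\in\mathcal F$ has exactly one antipode $a_S(i)$ in $S$, the map $a_S$ is an involution, and $I(i,a_S(i))=S$. Applying the last identity to a minimal member inside $T$ that contains $i$ and $j$ gives

$$i,j\in T\in\mathcal F\quad\Longrightarrow\quad I(i,j)\subseteq T.\tag{3.3}$$

We prove two statements for every $S\in\mathcal F$, by induction on $|S|$.

(a) For each member $R\subseteq S$, the vector $\alpha^R$ is proportional to $\alpha^S|_R$, the restriction of $\alpha^S$ to $R$ extended by zero.

(b) The set $S$ can be identified with a cube so that the members contained in $S$ are exactly its faces.

Both are clear when $|S|=1$. Let $|S|\ge2$ and write $\alpha=\alpha^S$. Call the maximal members properly contained in $S$ its *facets*. They exist by Lemma 2.5.

*Step 2: proof of (a).* Let $T$ be a facet and let $k\in T$. Put $j=a_T(k)$ and $i=a_S(k)$. Then $i\notin T$, so $i\neq j$, and we may take the representation (2.1) for the pair $i,j$.

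Consider a term $\beta$ with $\beta_k>0$. The proper subset $\sigma(\beta)$ of $S$ cannot contain $i=a_S(k)$, so it contains $j$. By (3.3) it contains $I(k,j)=T$, and maximality gives $\beta=\alpha^T$. Writing $\lambda$ for the weight of this term, we have $\lambda\alpha^T\le\alpha$ coordinatewise, with equality at $k$. Thus

$$\frac{\alpha_k}{\alpha^T_k}=\lambda=\min_{l\in T}\frac{\alpha_l}{\alpha^T_l}.$$

Since $k\in T$ was arbitrary, $\lambda\alpha^T=\alpha|_T$. Every proper member of $S$ lies in a facet, so the induction hypothesis now gives (a).

*Step 3: facets come in complementary pairs.* In the same representation, the remaining terms sum to $\alpha|_{S\setminus T}$. They avoid $j$, so they all involve $i$. By (a), each has the form $\lambda_\beta\beta=\mu_\beta\,\alpha|_{\sigma(\beta)}$ with $\mu_\beta>0$. Coordinate $i$ gives $\sum_\beta\mu_\beta=1$. The other coordinates then force $\sigma(\beta)=S\setminus T$ for each remaining term. Therefore $S\setminus T\in\mathcal F$ and

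$$\alpha^S=\lambda\alpha^T+(1-\lambda)\alpha^{S\setminus T},\qquad0<\lambda<1.\tag{3.4}$$

A proper member of $S$ is disjoint from its image under $a_S$, so it has at most $|S|/2$ elements. It follows that $T$ and $S\setminus T$ are both facets of size $|S|/2$, and that $a_S$ exchanges them.

*Step 4: proof of (b).* Suppose there are $r$ complementary pairs of facets. Recording the side of each pair on which an element lies defines a map $\varphi:S\to\{0,1\}^r$. This map is injective. Indeed, if $i\ne j$, then $i$ and $a_S(j)$ are not antipodal in $S$. They therefore lie in a common facet, and that facet omits $j$.

Fix a facet $T$. By induction it is a cube, say of dimension $q-1$. Then $|S|=2^q$ and $r\ge q$.

Each of the other $r-1$ pairs divides $T$ into two nonempty parts. By (3.3), each part contains the face of $T$ spanned by any two of its points. Choose an edge $uv$ of $T$ joining the two parts. If $z\in T$ agrees with $u$ in the direction of this edge, the face spanned by $z,v$ contains $u$. So $z$ belongs to the part of $u$. The same holds with $u,v$ exchanged, and hence the two parts are opposite facets of $T$.

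Different pairs give different divisions of $T$, because $a_S$ recovers the division of $S\setminus T$ from that of $T$. Thus $r-1\le q-1$. We conclude that $r=q$, that $\varphi$ is bijective, and that $\varphi$ induces on $T$ the cube structure it already has. This holds for every facet $T$, which proves (b).

Taking $S=\{1,\dots,n\}$ proves part 2. In part 3, the exponent of this set is $(1,\dots,1)$, so each $\alpha^C$ is constant on $C$ by (a). Since all degrees are at most $n$, descending induction using (3.4) gives $|\alpha^C|=n$ for every face $C$. $\square$

### 3.3. Splitting patterns

Call $\mathcal F$ *splitting* if, for all distinct $i,j\in S\in\mathcal F$, the set $S$ is the disjoint union of two members, one containing $i$ and the other $j$. The faces of a cube have this property, and they are optimal among such patterns.

We use the inequality of Woodall [12] and Hajela and Seymour [4], in the form given by [2, (2.3)] for two factors. For nonnegative $a_0,a_1,b_0,b_1$ and $\tau=\kappa/2$,

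$$(a_0b_0)^\tau+(a_1b_1)^\tau+\max\{a_0b_1,a_1b_0\}^\tau\ge\big((a_0+a_1)(b_0+b_1)\big)^\tau.\tag{3.5}$$

The induction below is the one used for sumsets in the cube.

**Proposition 3.6.** *A splitting pattern with a member of size $n$ has at least $n^\kappa$ members.*

*Proof.* For $U,W\subseteq S\in\mathcal F$, let $\nu_S(U,W)$ count the members inside $S$ that meet both $U$ and $W$. We show that $\nu_S(U,W)\ge(|U||W|)^\tau$, by induction on $|U|+|W|$. This is clear if $|U|,|W|\le1$.

By symmetry, assume $|U|\ge2$. Choose a splitting $S=S_0\sqcup S_1$ that separates two elements of $U$, and put $U_t=U\cap S_t$ and $W_t=W\cap S_t$. A member inside $S$ lies in $S_0$, lies in $S_1$, or meets both. Hence

$$\nu_S(U,W)\ge\nu_{S_0}(U_0,W_0)+\nu_{S_1}(U_1,W_1)+\max\{\nu_S(U_0,W_1),\nu_S(U_1,W_0)\}.$$

The induction hypothesis and (3.5) give the claim. Finally, take $U=W=S$. $\square$

## 4. Sparse DCSOS decompositions

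The components in this section are convex on all of $\mathbb R^n$. Put

$$\mathcal Hf=y^T\nabla^2f(x)\,y,\qquad \Delta f=\sum_iy_i^2\,\partial_i^2f(x),$$

and write $P\succeq Q$ when $P-Q$ is SOS in $(x,y)$. The condition $\mathcal Hf\succeq0$ is SOS-convexity [5], which implies convexity.

### 4.1. Cubical decomposition

The parity algorithms of [10] multiply factors two at a time, along one binary tree. We also halve monomials repeatedly, but we do so in every direction of a cube at once. The squares of the halves then dominate the mixed second derivatives without any further products being formed.

Let $m\ge1$, $V=\{0,1\}^m$ and $\rho=2^{m-2}$. For $\alpha\in\mathbb N^V$ and a face $C$ of codimension $c(C)$, define

$$M_C=\Big(\prod_{i\in C}x_i^{\alpha_i}\Big)^{2^{c(C)}},\qquad h_\alpha=\sum_{C\ne V}\rho^{\,c(C)}M_C.\tag{4.1}$$

**Algorithm 4.1** (Cubical DCSOS decomposition).

**Input:** A monomial $b\,x^\alpha$ involving $n\ge2$ variables.

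**Step 1:** Set $m=\lceil\log_2n\rceil$. Assign the variables to distinct vertices of $V$, and give exponent zero to the unused vertices.

**Step 2:** If all $\alpha_i\le1$, set $H=h_\alpha$. Otherwise, let $\alpha'_i=2\lfloor\alpha_i/2\rfloor$ and $\alpha''_i=2\lceil\alpha_i/2\rceil$, and set

$$H=h_\alpha+\tfrac32\big(h_{\alpha'}+x^{\alpha'}+h_{\alpha''}+x^{\alpha''}\big).$$

**Output:** $g=|b|H+b\,x^\alpha$ and $h=|b|H$.

**Example 4.1.** Place $x_1,\dots,x_4$ in cyclic order on a square. For $p=x_1x_2x_3x_4$, the algorithm returns $g=h+p$ with

$$h=x_1^4+x_2^4+x_3^4+x_4^4+x_1^2x_2^2+x_2^2x_3^2+x_3^2x_4^2+x_4^2x_1^2.$$

The size is $9$ and the length is $16$. Both are optimal, by Remark 3.3 and Theorem 3.5.

**Lemma 4.2.** *For every $\alpha\in\mathbb N^V$ and $\varepsilon=\pm1$, the polynomial $h_\alpha+\varepsilon x^\alpha$ is SOS, and*

$$\mathcal H(h_\alpha+\varepsilon x^\alpha)\succeq\varepsilon\,\Delta x^\alpha.$$

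*Proof.* If $C_0,C_1$ are opposite facets of a face $C$, there are monomials $u,v$ with

$$M_{C_0}=u^2,\qquad M_{C_1}=v^2,\qquad M_C=uv.\tag{4.2}$$

In particular, every $M_C$ with $C\ne V$ is a square. For $C=V$ we have $uv=x^\alpha$, and $\rho(u^2+v^2)+\varepsilon uv$ is SOS because $\rho\ge\frac12$. This proves the first assertion.

Put $z_i=\alpha_iy_i/x_i$ and

$$R_C=4^{c(C)}M_C\sum_{i,j\in C,\ i\ne j}z_iz_j,\qquad Q_C=M_C\sum_{i\in C}z_i^2,$$

where the first sum is over ordered pairs. Each $R_C$ is a polynomial, and $Q_C$ is an SOS polynomial for $C\neq V$. The form $R_C$ is the off-diagonal part of $\mathcal HM_C$, so $\mathcal Hx^\alpha=R_V+\Delta x^\alpha$. For $C\ne V$, every exponent $e$ in $M_C$ is even and therefore satisfies $e(e-1)\ge e^2/2$. Hence

$$\mathcal HM_C\succeq R_C+\tfrac12\,4^{c(C)}Q_C\qquad(C\ne V).\tag{4.3}$$

For each unordered pair of distinct $i,j\in C$, choose opposite facets $C_0\ni i$ and $C_1\ni j$ of $C$. By (4.2),

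$$\pm2M_Cz_iz_j+M_{C_0}z_i^2+M_{C_1}z_j^2=(uz_i\pm vz_j)^2,$$

and $uz_i$, $vz_j$ are polynomials. A given facet and a given vertex $i$ of it are used for at most $|C|/2=2^{m-c(C)-1}$ values of $j$. Summing over the pairs gives

$$\pm R_C\succeq-4^{c(C)}\,2^{m-c(C)-1}\sum_{C'\text{ facet of }C}Q_{C'}.\tag{4.4}$$

Apply (4.3) and (4.4) to

$$\mathcal H(h_\alpha+\varepsilon x^\alpha)-\varepsilon\Delta x^\alpha=\varepsilon R_V+\sum_{C\ne V}\rho^{c(C)}\mathcal HM_C.$$

A face $C'$ of codimension $c+1\ge1$ is a facet of exactly $c+1$ faces. The total coefficient of $Q_{C'}$ in the resulting lower bound is thus

$$\tfrac12(4\rho)^{c+1}-(c+1)(4\rho)^c\,2^{m-c-1}=(4\rho)^c\,2^{m-1}\Big(1-\frac{c+1}{2^c}\Big)\ge0.\qquad\square$$

**Theorem 4.3.** *Algorithm 4.1 returns a DCSOS decomposition with SOS-convex components and size less than $9n^\kappa$. For $x_1\cdots x_n$, its size is at most $3^m<3n^\kappa$ and its degree is at most $2^m$. If moreover $n=2^m$, it has degree $n$, size $n^\kappa$ and length $n^2$.*

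*Proof.* It suffices to show that $H\pm x^\alpha$ are SOS and SOS-convex, since $H$ is their average. They are SOS by Lemma 4.2.

If all $\alpha_i\le1$, then $\Delta x^\alpha=0$, and the lemma gives SOS-convexity. Otherwise, the lemma gives

$$\mathcal H(H\pm x^\alpha)\succeq\sum_iy_i^2\Big(\tfrac32\partial_i^2x^{\alpha'}+\tfrac32\partial_i^2x^{\alpha''}\pm\partial_i^2x^\alpha\Big).$$

When $\alpha_i\le1$, the $i$th bracket is a nonnegative combination of squares of monomials. When $\alpha_i\ge2$, we have

$$\alpha_i(\alpha_i-1)\le3\alpha_i'(\alpha'_i-1)\le3\alpha_i''(\alpha''_i-1).$$

The bracket is then such a combination plus $\frac12\alpha_i(\alpha_i-1)\big((x^{\alpha'/2}\pm x^{\alpha''/2})/x_i\big)^2$. This proves SOS-convexity.

Each of the at most three cubes contributes at most $3^m$ monomials, and $2^m<2n$ gives $3^m<3n^\kappa$. If all $\alpha_i\le1$, then $\deg M_C\le2^m$. If all $2^m$ exponents equal one, the $M_C$ are distinct monomials of degree $n$, and each variable occurs in $n$ of them. $\square$

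Any monomial of degree $d\ge2$ arises from $x_1\cdots x_d$ by identifying variables. It therefore has a DCSOS decomposition of size less than $3d^\kappa$ and degree at most $2^{\lceil\log_2d\rceil}$. This is the same degree bound as for the improved parity algorithm [10, Proposition 4.2].

### 4.2. Minimal degree for arbitrary polynomials

Let $\|p\|_1$ be the sum of the absolute values of the coefficients of $p$.

**Algorithm 4.2** (Sparse DCSOS decomposition of minimal degree).

**Input:** A polynomial $p$ of degree $d\ge3$ in $n$ variables.

**Step 1:** Set $D=2\lceil d/2\rceil$ and

$$\Phi(x_0,\dots,x_n)=64(n+1)D^2\sum_{i=0}^nx_i^D+\sum_{0\le i,j\le n,\ i\ne j}x_i^{D-2}x_j^2.$$

**Step 2:** Set $h=2D^2\|p\|_1\,\Phi(1,x_1,\dots,x_n)$.

**Output:** $g=h+p$ and $h$.

**Theorem 4.4.** *If $p$ has $J$ terms, Algorithm 4.2 returns a DCSOS decomposition of degree $2\lceil d/2\rceil$ and size at most $J+(n+1)^2$.*

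*Proof.* The degree and size bounds are immediate. We work in the variables $x_0,\dots,x_n$ and first show that

$$\mathcal H\Phi\ge\tfrac12\|x\|_\infty^{D-2}\|y\|_2^2.\tag{4.5}$$

For $D=4$, the form $\Phi-\|x\|_2^4$ is convex, and $\mathcal H\|x\|_2^4\ge4\|x\|_2^2\|y\|_2^2$. This gives (4.5).

Let $D\ge6$. Expanding $x_i^{D-4}\big(x_iy_j+2(D-2)x_jy_i\big)^2\ge0$ shows that

$$\mathcal H(x_i^{D-2}x_j^2)\ge x_i^{D-2}y_j^2-4D^2x_i^{D-4}x_j^2y_i^2.$$

Considering separately the cases $x_j^2\le8D^2x_i^2$ and $x_j^2>8D^2x_i^2$ gives

$$4D^2x_i^{D-4}x_j^2\le32D^4x_i^{D-2}+\tfrac12x_j^{D-2}.$$

The pure powers in $\Phi$ contribute at least $32(n+1)D^4\sum_ix_i^{D-2}y_i^2$. Adding all contributions, we obtain $\mathcal H\Phi\ge\frac12\big(\sum_jx_j^{D-2}\big)\|y\|_2^2$, which proves (4.5).

Let $P$ be the homogenization of $p$ to degree $D$. Every monomial of degree $D$ satisfies

$$|\mathcal Hx^\alpha|\le\|x\|_\infty^{D-2}\Big(\sum_i\alpha_i|y_i|\Big)^2\le D^2\|x\|_\infty^{D-2}\|y\|_2^2.$$

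By (4.5), both $\Phi$ and $G=2D^2\|p\|_1\Phi+P$ are convex.

The form $\Phi$ is a positive combination of squares of monomials. Hurwitz [6] proved that $\frac1D(t_1^D+\dots+t_D^D)-t_1\cdots t_D$ is SOS for even $D$. Substituting variables, with one change of sign if needed, shows that $\sum_i\frac{\alpha_i}Dx_i^D\pm x^\alpha$ is SOS whenever $|\alpha|=D$. Hence $\|p\|_1\sum_ix_i^D+P$ is SOS, and so is $G$. Setting $x_0=1$ completes the proof. $\square$

For the polynomials of Proposition 3.4 with $n\ge8$, this decomposition has size at most $n^2+O(n)$. It is therefore within a factor $2+o(1)$ of the smallest DC decomposition of any degree.

### 4.3. Comparisons

Table 4.1 lists sizes for $x_1\cdots x_n$. For these values of $n$, both constructions have minimal degree. The positive component of [10, (4.8)] is a sum of polynomials with nonnegative coefficients, one of which is $(x_1+\dots+x_n)^n/n!$. It thus contains every monomial of degree $n$.

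**Table 4.1.** *Number of monomials in decompositions of $x_1\cdots x_n$.*

| $n$ | Lower bound in every degree | Algorithm 4.1 | Formula (4.8) of [10], expanded |
|---|---|---|---|
| 4 | 9 | 9 | 35 |
| 8 | 23 | 27 | 6435 |
| 16 | 64 | 81 | 300540195 |
| 32 | 182 | 243 | $\approx9.2\times10^{17}$ |

The lower bounds have two limits of scope. First, they concern expanded polynomials, and do not bound nested expressions such as the unexpanded output of the parity algorithms. Second, they fail on bounded domains, where a large multiple of $\|x\|_2^2$ convexifies any polynomial at the cost of $n$ monomials.

## 5. Conclusion and Perspectives

The sparsest polynomial DC decomposition of a monomial in $n\ge2$ variables has between $n^{3/2}$ and $9n^{\log_23}$ nonlinear monomials, and the same bounds hold for DCSOS decompositions. For $x_1\cdots x_n$ with $n=2^m$, the cubical decomposition has the least possible degree and length. Up to relabelling the variables, its set of nonlinear monomials is the only one with both properties. For general polynomials, the worst-case number of new monomials has order $n^2$.

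We conjecture that $\log_23$ is the true exponent for monomials. Theorem 3.5 and Proposition 3.6 establish this only for decompositions of length $n^2$ and for splitting patterns. A second question is whether $x_1\cdots x_n$ has a decomposition of minimal degree and size $O(n^{\log_23})$ for every $n$. We have also made no attempt to optimize the coefficients, which affect the speed of DC algorithms.
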